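\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Far}{\operatorname{Far}}
\newcommand{\ex}{\operatorname{ex}}

\title{Separators and Cores of Equilibria for the Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sum classic network creation game}, $n$ selfish players buy links at price $\alpha$ in order to be close to one another. \`Alvarez and Messegu\'e proved that a \emph{Nash equilibrium} (\NE) of large diameter has at most one non-trivial biconnected component, so that one node cannot separate two cycles. We ask what a set of $k$ nodes can separate. Our answer covers every \NE with $\alpha>1$, whatever its size and diameter.

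(i) If a set $S$ of $k$ nodes is removed, all the components except at most one are sparse. Any set $X$ inside such a component has at most $k|X|$ edges within $X$ or from $X$ to $S$, and each of its players owns at most $k+1$ non-bridge links. The first bound is attained for every $k$ and every integer $\alpha\ge2$. The case $k=1$ gives the uniqueness of the biconnected component with no hypothesis on the diameter.

(ii) Any two nodes of the \emph{$d$-core}, the largest subgraph of minimum degree at least $d$, are joined in the network by more than $d/2$ internally disjoint paths. For $\alpha=2$ and every even $d\ge 4$ this is optimal up to one path. In contrast, for each fixed non-integer price $\alpha>1$ outside the interval $(2,3)$ there are at least $d-O(\sqrt d)$ such paths, which is asymptotically optimal.
\end{abstract}

\section{Introduction}

The game of Fabrikant et al.\ \cite{Fab} describes a communication network that has no designer. Each agent pays for some links, anybody can use them, and each agent weighs her expenses against her distances to the others. Most of the literature asks how efficient the resulting Nash equilibria are. Here we ask how easily they can be cut apart. The cost function gives no reward for a second route to a destination, and many equilibria are trees. Nevertheless, we show that two dense regions of an equilibrium are joined by many disjoint routes whenever $\alpha>1$.

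We begin with the model and the notation.

\subsection{Model and definitions}

The set of players is $V$, with $|V|=n$, and the price of a link is $\alpha>0$. Player $u$ chooses a strategy $s_u\subseteq V\setminus\{u\}$ and \emph{owns} the links $uv$ with $v\in s_u$. All these links form an undirected graph $G$, and the cost of $u$ is
\[
c_u=\alpha|s_u|+\sum_{z\in V}\dist(u,z).
\]
A \emph{deviation} is a change in the strategy of a single player. We write $\Delta$ for the resulting change in her cost and $\dist'$ for the new distances. When $u$ deviates, her \emph{loss at $z$} is $\dist'(u,z)-\dist(u,z)$, and her \emph{gain} is the opposite number. A profile is a \NE if $\Delta\ge0$ for every deviation, and then $G$ is a \emph{\NE graph}. Such a graph is connected and each of its edges has one owner.

We write $N(u)$ for the set of neighbours of $u$, and we set $N[u]=N(u)\cup\{u\}$, $N[X]=\bigcup_{u\in X}N[u]$ and $N_S(u)=N(u)\cap S$. The set of nodes at distance at least $3$ from $u$ is $\Far(u)$. These symbols always refer to the graph before a deviation. The number of edges inside $X$ is $e(X)$, and the number of edges between disjoint sets $X$ and $S$ is $e(X,S)$.

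A \emph{bridge} is an edge that lies on no cycle. A biconnected component is \emph{non-trivial} if it has at least three nodes. The \emph{$d$-core} of $G$ is the largest set of nodes inducing a subgraph of minimum degree at least $d$ \cite{Sei}. For $x\ne y$, let $\kappa(x,y)$ be the maximum number of internally disjoint paths of $G$ from $x$ to $y$. A set $S$ \emph{separates} two nodes if they lie in different components of $G-S$. By Menger's theorem, for non-adjacent $x,y$ the smallest set separating them has size $\kappa(x,y)$.

Finally, put $\beta=\alpha-1$ and let $I(u)$ be the set of players who buy a link to $u$. If $s_u\cap I(u)=\emptyset$, then $u$ has degree $|s_u|+|I(u)|$, and therefore
\begin{equation}\label{eq:cost}
c_u=\beta|s_u|+\sum_{z\in V}\max(0,\dist(u,z)-2)+\bigl(2(n-1)-|I(u)|\bigr).
\end{equation}
The last term does not depend on the strategy of $u$.

\subsection{Historical overview}

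For each fixed $\epsilon>0$, the price of anarchy is bounded by a constant when $\alpha<n^{1-\epsilon}$ \cite{Dem} and when $\alpha>(1+\epsilon)n$ \cite{AM19}. Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} have recently shown that no constant bound holds for all prices. For $\alpha>2n$ every \NE graph is a tree \cite{DV}. For lower prices there are equilibria with $d$-cores for arbitrarily large $d$, such as the cliques of stars and the affine-plane graphs of Albers et al.\ \cite{Alb}.

Much less is known about how the cycles of an equilibrium fit together. Mihal\'ak and Schlegel \cite{MS} proved that there is at most one non-trivial $2$-edge-connected component, even under the weaker notion of asymmetric swap equilibrium. \`Alvarez and Messegu\'e \cite{AM20} passed from bridges to cut vertices. They showed that there is at most one non-trivial biconnected component if $1<\alpha<(n-1)/2$ or if the diameter exceeds $1988$. For equilibria of large diameter they also bounded the number of non-bridge links of a player by $\max(R,2n/\alpha+6)$, where $R$ is a constant. Our question comes from these two theorems. As far as we know, uniqueness remained open for equilibria of small diameter with $(n-1)/2\le\alpha\le2n$, and larger separators have not been studied in this game.

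The closest result on larger separators concerns the bounded budget game, in which each player buys a prescribed number of links. Ehsani et al.\ \cite{Ehs} proved that if all budgets are at least $k$, then every sum equilibrium is $k$-connected or has diameter at most $3$. The idea of redirecting the links of a player to a separator appears in their work. From Graham, Hamilton, Levavi and Loh \cite{GHLL} we borrow Lemma~\ref{lem:far} and the idea of exploiting the fractional part of $\alpha$, which they applied to the price of anarchy.

Cores are also a standard tool for analysing maps of the Internet \cite{Car}, the network that motivated the game. Alvarez-Hamelin, Beir\'o and Busch \cite{ABB} use them to obtain lower bounds on edge connectivity in such maps. In an arbitrary graph, membership in a core gives no guarantee of this kind, as two large cliques joined by one edge show.

\subsection{Our contribution}

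Let $G$ be a \NE graph for $\alpha>1$.

(i) In Sect.~\ref{sec:sep} we consider any non-empty set $S$ of $k$ nodes. In all components of $G-S$ except at most one, every subset $X$ satisfies $e(X)+e(X,S)\le k|X|$ and every player owns at most $k+1$ non-bridge links. Neither bound involves $n$, $\alpha$ or the diameter. It follows that $G$ has at most one non-trivial biconnected component. It also follows that two non-adjacent players who each own $t$ non-bridge links satisfy $\kappa(x,y)\ge t-1$.

(ii) In Sect.~\ref{sec:core} we prove that $\kappa(x,y)>d/2$ for any two nodes of the $d$-core. We also prove $\kappa(x,y)\ge\frac23(d-\alpha)$ for $\alpha\ge3$, and $\kappa(x,y)\ge d-O(\sqrt d)$ for each fixed non-integer $\alpha\notin(2,3)$.

(iii) In Sect.~\ref{sec:ex} we construct equilibria that attain the bound $k|X|$ for every integer $\alpha\ge2$. For $\alpha=2$ and even $d\ge4$ we construct equilibria whose $d$-core is cut by $d/2+2$ nodes. These also show that the literal analogue of the uniqueness theorem fails: for $\alpha=2$ and each $K\ge11$, a \NE graph can have arbitrarily many maximal $K$-connected subgraphs.

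The remaining prices are easily described. For $\alpha<1$ every \NE graph is complete. For $\alpha=1$, formula~\eqref{eq:cost} shows that every graph of diameter at most $2$ is a \NE graph, including two large cliques that share one node. So this price has to be excluded.

\section{Separators and Nash equilibria}\label{sec:sep}

Throughout this section $G$ is a \NE graph for $\alpha>1$, and $S$ is a set of $k$ nodes with $1\le k<n$.

The \emph{height} $h(z)$ of a node is its distance to $S$. Let $\ell$ be the maximum height. Among the components of $G-S$ that contain a node of height $\ell$, choose one of maximum size and call it the \emph{main component} $B$. The other components are \emph{secondary}. If $A$ is any component, every path leaving $A$ meets $S$, so
\begin{equation}\label{eq:cross}
\dist(x,z)\ge h(x)+h(z)\qquad\text{for }x\in A,\ z\notin A.
\end{equation}

For each $z\notin S$ choose a neighbour of height $h(z)-1$ as its \emph{parent}. The parent edges form a forest $F$ rooted at the nodes of $S$. Let $r(z)$ be the root of the tree containing $z$, and let $T(z)$ consist of $z$ and its descendants. For $x\notin S$ define
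\[
O(x)=\{w\in s_x\setminus S \mid xw\notin F\},\qquad M(x)=S\setminus\bigl(N(x)\cup\{r(x)\}\bigr).
\]
The number of edges joining $x$ to its parent or to $S$ is exactly $k-|M(x)|$. This is clear if $h(x)=1$. If $h(x)\ge2$, there is one such edge and $|M(x)|=k-1$.

Our basic deviation replaces the links from $x$ to $O(x)$ by links to $M(x)$. To bound the loss we use a highest node of $B$. It sees the secondary components only through $S$, and yet it does not want a link to $x$. For $x,z$ in the same secondary component put
\[
\varphi_x(z)=\max\bigl(0,\ \ell-1+h(z)-\dist(x,z)\bigr),
\]
and write $\varphi_x(X)=\sum_{z\in X}\varphi_x(z)$.

\begin{lemma}\label{lem:budget}
If $x$ belongs to a secondary component $A$, then $\varphi_x(A\setminus\{x\})<\alpha$.
\end{lemma}

\begin{proof}
Let $y\in B$ have height $\ell$, and let $y$ buy a link to $x$. For $z\in A$ we have $\dist(y,z)\ge\ell+h(z)$ by \eqref{eq:cross}, and $\dist'(y,z)\le1+\dist(x,z)$. No distance increases, so $0\le\Delta\le\alpha-\varphi_x(A)$. The lemma follows because $\varphi_x(x)=\ell-1+h(x)>0$.
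\end{proof}

\begin{remark}\label{rem:route}
Let $x$ belong to a secondary component $A$. Suppose that $x$ buys links to all of $M(x)$, and deletes only links to nodes of $O(x)$ or to her children. Call $z$ \emph{intact} if no edge of the path of $F$ from $r(z)$ to $z$ is deleted. Then $\dist'(x,z)\le h(x)+h(z)$ for every intact $z$. In particular, no distance from $x$ to a node outside $A$ increases. If $h(x)<\ell$, the loss at each intact $z\in A$ is at most $\varphi_x(z)$.
\end{remark}

\begin{proof}
After the deviation $x$ is adjacent to all of $S\setminus\{r(x)\}$, and her path to $r(x)$ in $F$ survives. So she reaches $r(z)$ in at most $h(x)$ steps, and then $z$ in $h(z)$ more. All nodes outside $A$ are intact. The last two claims now follow from \eqref{eq:cross} and the definition of $\varphi_x$.
\end{proof}

\begin{proposition}\label{prop:OM}
Every node $x$ of a secondary component satisfies $|O(x)|\le|M(x)|$. If $\ell=1$, then every node $x\notin S$ satisfies the stronger inequality
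\begin{equation}\label{eq:far}
|\Far(x)|\le\beta\bigl(|M(x)|-|O(x)|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $A$ be the component of $x$. There are three cases.

(A) Suppose that $\ell=1$. Let $x$ delete her links to $O(x)$ and buy links to $M(x)$. She is then adjacent to all of $S$, and so within distance $2$ of every node. By \eqref{eq:cost}, $0\le\Delta\le\beta(|M(x)|-|O(x)|)-|\Far(x)|$.

(B) Suppose that $A$ is secondary and $h(x)<\ell$. For the same deviation, Remark~\ref{rem:route} and Lemma~\ref{lem:budget} give
\[
0\le\Delta\le\alpha\bigl(|M(x)|-|O(x)|\bigr)+\varphi_x(A\setminus\{x\})<\alpha\bigl(|M(x)|-|O(x)|+1\bigr).
\]

(C) Suppose that $A$ is secondary and $h(x)=\ell\ge2$. Then $|M(x)|=k-1$, and $|A|\le|B|$ by the choice of $B$. Assume that $|O(x)|\ge k$, and let $x$ replace $k$ of these links by links to the $k$ nodes of $S$. Now $\dist'(x,z)\le1+h(z)$ for all $z$. By \eqref{eq:cross}, she gains at least $\ell-1$ at each node outside $A$, and there are at least $|A|+k$ such nodes. Inside $A$ all her new distances are at most $\ell+1$. Hence she loses at most $\ell$ at the endpoints of the $k$ deleted links, and at most $\ell-1$ at the other nodes of $A\setminus\{x\}$. Thus
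\[
\Delta\le(\ell-1)(|A|-1)+k-(\ell-1)(|A|+k)=k-(\ell-1)(k+1)<0,
\]
a contradiction.
\end{proof}

The first main result follows by counting.

\begin{theorem}\label{thm:sparse}
Let $G$ be a \NE graph for $\alpha>1$, and let $S$ be a set of $k$ nodes with $1\le k<n$. Every non-empty subset $X$ of a secondary component of $G-S$ satisfies
\[
e(X)+e(X,S)\le k|X|\qquad\text{and}\qquad e(X)<k|X|.
\]
\end{theorem}

\begin{proof}
Charge to each $x\in X$ the edges joining it to its parent, to $S$ and to $O(x)$. By Proposition~\ref{prop:OM}, $x$ is charged $k-|M(x)|+|O(x)|\le k$ edges. Every edge from $X$ to $S$ is charged. So is every edge inside $X$: to the child if it belongs to $F$, and to its owner otherwise. This proves the first inequality. For the second, take a node of $X$ of minimum height. Its parent edge is charged but does not lie inside $X$.
\end{proof}

\begin{corollary}\label{cor:block}
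For $\alpha\ne1$, every \NE graph has at most one non-trivial biconnected component.
\end{corollary}

\begin{proof}
For $\alpha<1$ the graph is complete, so let $\alpha>1$. If there are two non-trivial biconnected components, then there are a cut vertex $v$ and distinct components $A_1,A_2$ of $G-v$ such that each $A_i\cup\{v\}$ contains a cycle. Take $S=\{v\}$. Some $A_i$ is secondary. By Theorem~\ref{thm:sparse}, the connected graph induced by $A_i\cup\{v\}$ has at most $|A_i|$ edges. It is therefore a tree, a contradiction.
\end{proof}

Proposition~\ref{prop:OM} does not count the links that a player buys to her children. There can be many of them if they are bridges. We now bound those that are not.

\begin{theorem}\label{thm:links}
Under the hypotheses of Theorem~\ref{thm:sparse}, every player in a secondary component owns at most $k+1$ non-bridge links.
\end{theorem}

\begin{proof}
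Let $x$ belong to the secondary component $A$. If $x$ has no children, she owns at most $k-|M(x)|+|O(x)|\le k$ links. So assume that she has a child, and put $\rho=h(x)<\ell$. Each $z\in T(x)$ has $\dist(x,z)=h(z)-\rho$, and hence
\begin{equation}\label{eq:desc}
\varphi_x(z)=\ell-1+\rho\ge\ell .
\end{equation}

Let $c$ be a child of $x$ such that $xc$ is a non-bridge link owned by $x$. There is an edge $ab\ne xc$ with $a\in T(c)$ and $b\notin T(c)$. Every such edge has $b\ne x$, because the nodes of $T(c)\setminus\{c\}$ have height at least $\rho+2$. Call $c$ \emph{open} if some such edge has $b\notin T(x)$, and \emph{closed} otherwise. Let $p$ and $q$ be the numbers of open and closed children.

Let $c$ be closed, and let $x$ delete only the link $xc$. A shortest path that starts with $xc$ and ends outside $T(c)$ must visit a node of $T(x)\setminus(T(c)\cup\{x\})$. The path of $F$ from $x$ to that node is a shortest path and it survives. So there is no loss outside $T(c)$. Going along $F$ to $b$, across to $a$ and along $F$ to $c$, we get
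\[
\dist'(x,c)\le(h(b)-\rho)+1+(h(a)-\rho-1)\le2\ell .
\]
From $c$ we can follow $F$ to any $z\in T(c)$. By \eqref{eq:desc}, the loss at $z$ is at most $2\ell-1<2\varphi_x(z)$. Since $\Delta\ge0$,
\begin{equation}\label{eq:closed}
2\varphi_x(T(c))\ge\alpha\qquad\text{for every closed child }c.
\end{equation}

Now let $x$ delete her links to $O(x)$ and to all open children, and buy links to $M(x)$. For an open child $c$, choose the edge $ab$ with $b\notin T(x)$. Then $b$ is intact, and Remark~\ref{rem:route} gives
\[
\dist'(x,c)\le(\rho+h(b))+1+(h(a)-\rho-1)\le2\ell .
\]
Again the loss at each $z\in T(c)$ is at most $2\varphi_x(z)$. There is no loss in the subtrees of the closed children. All other nodes are intact, so the loss at them is at most $\varphi_x(z)$ inside $A$ and at most $0$ outside. By Lemma~\ref{lem:budget} and \eqref{eq:closed}, the total loss is at most
\[
2\varphi_x(A\setminus\{x\})-\sum_{c\text{ closed}}2\varphi_x(T(c))<(2-q)\alpha .
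\]
Hence $0\le\Delta<\alpha(|M(x)|-|O(x)|-p+2-q)$, that is, $|O(x)|+p+q\le|M(x)|+1$. The other non-bridge links of $x$ go to her parent or to $S$, and there are at most $k-|M(x)|$ of them.
\end{proof}

\begin{corollary}\label{cor:links}
In a \NE for $\alpha>1$, two non-adjacent players who each own at least $t$ non-bridge links are joined by at least $t-1$ internally disjoint paths.
\end{corollary}

\begin{proof}
Take a smallest set $S$ separating them. At least one of the two lies in a secondary component, so $t\le|S|+1$. Now apply Menger's theorem.
\end{proof}

\section{The number of disjoint paths between nodes of a core}\label{sec:core}

The goal of this section is the following statement.

\begin{theorem}\label{thm:core}
Let $G$ be a \NE graph for $\alpha>1$, and let $u,v$ be distinct nodes of its $d$-core. Then:
\begin{enumerate}
\item[(a)] $\kappa(u,v)>d/2$.
\item[(b)] If $\alpha\ge3$, then $\kappa(u,v)\ge\frac23(d-\alpha)$.
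\item[(c)] If $\theta=\alpha-\lfloor\alpha\rfloor>0$ and $\alpha\notin(2,3)$, then $\kappa(u,v)\ge d-\frac{3\alpha}{\theta}\bigl(\sqrt d+\alpha\bigr)$.
\end{enumerate}
\end{theorem}

The proof has three steps.

(1) We reduce the theorem to a statement about separators and deduce (a) from Theorem~\ref{thm:sparse} (Subsect.~\ref{sub:menger}).

(2) We compare two players on opposite sides of a separator, each of whom can use the neighbours of the other. This gives (b) (Subsect.~\ref{sub:two}).

(3) For non-integer prices, a link that is worth keeping must save strictly more than a link that is not worth buying. This gives (c) (Subsect.~\ref{sub:frac}).

\subsection{From separators to paths}\label{sub:menger}

\begin{lemma}\label{lem:menger}
Let $g$ be a function with $g(k)\ge k$ for all $k\ge1$. Suppose that $d\le g(|S|)$ for every set $S$ separating two nodes of the $d$-core of a connected graph $G$. Then $d\le g(\kappa(u,v))$ for all distinct $u,v$ in the $d$-core.
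\end{lemma}

\begin{proof}
For non-adjacent nodes this is Menger's theorem. Let $u,v$ be adjacent and put $\kappa=\kappa(u,v)$. We may assume that $d>\kappa$. By Menger's theorem, some set $S'$ of $\kappa-1$ nodes separates $u$ from $v$ in $G-uv$. The node $v$ has a neighbour $v'\notin S'\cup\{u\}$ in the $d$-core. Then $S'\cup\{v\}$ has size $\kappa$ and separates $u$ from $v'$ in $G$.
\end{proof}

For the rest of the section, $S$ is a set of $k$ nodes separating two nodes of the $d$-core, and we use the notation of Sect.~\ref{sec:sep}. By Lemma~\ref{lem:menger}, it suffices to prove, under the respective hypotheses on $\alpha$, that
\begin{equation}\label{eq:goal}
\text{(a) } d\le2k-1,\qquad\text{(b) } d\le\tfrac32k+\alpha,\qquad\text{(c) } d\le k+\tfrac{3\alpha}{\theta}\bigl(\sqrt k+\alpha\bigr).
\end{equation}
For (c), note that either $\kappa(u,v)\ge d$ or $\sqrt{\kappa(u,v)}\le\sqrt d$.

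Let $X$ be the part of the $d$-core that lies in some union of components of $G-S$. Each node of $X$ has at least $d$ neighbours in $X\cup S$, so
\begin{equation}\label{eq:degsum}
d|X|\le2e(X)+e(X,S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:core}(a)]
Some secondary component meets the $d$-core in a non-empty set $X$. Adding the two inequalities of Theorem~\ref{thm:sparse} and using \eqref{eq:degsum}, we get $d<2k$.
\end{proof}

\subsection{Two players on opposite sides}\label{sub:two}

Put $f=\lfloor\alpha\rfloor-1$, so that $\beta=f+\theta$. The next lemma is essentially Lemma 2.1 of \cite{GHLL}.

\begin{lemma}\label{lem:far}
For all nodes $z,w$ we have $|N[w]\cap\Far(z)|\le f$.
\end{lemma}

\begin{proof}
The intersection is empty if $w\in N[z]$. Otherwise let $z$ buy a link to $w$. By \eqref{eq:cost}, $0\le\Delta\le\beta-|N[w]\cap\Far(z)|$.
\end{proof}

Suppose first that $\ell\ge2$, and take a node $x$ of the $d$-core in a secondary component. Each neighbour $z\notin S$ of $x$ has $\varphi_x(z)\ge1$. Lemma~\ref{lem:budget} then gives $d\le|N(x)|<k+\alpha$, which implies (b) and (c) of \eqref{eq:goal}.

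From now on $\ell=1$. Thus $O(x)=s_x\setminus S$ and $M(x)=S\setminus N(x)$ for all $x\notin S$. Define the \emph{excess} of $x$ by
\[
\ex(x)=2|O(x)|-|M(x)|.
\]
Split $V\setminus S$ into two unions of components, $A$ and $A'$, both meeting the $d$-core. The right-hand side of \eqref{eq:degsum} is at most $\sum_{x\in X}(k+\ex(x))$. Applying this on each side, we find $x\in A$ and $y\in A'$ with
\begin{equation}\label{eq:excess}
d\le k+\min(\ex(x),\ex(y)).
\end{equation}
We fix these two players and bound the smaller excess. The roles of $(x,A)$ and $(y,A')$ are symmetric.

By \eqref{eq:far}, $\ex(x)\le|O(x)|$ and $\ex(y)\le|O(y)|$. If one of these two sets has at most $f$ elements, then $d<k+\alpha$ and we are done. So we may fix sets $Q_x\subseteq O(x)$ and $Q_y\subseteq O(y)$ of size $f+1\le\alpha$. By Lemma~\ref{lem:far} with $w=y$, every node of $G$ is within distance $2$ of some node of $Q_y$, and the same holds for $Q_x$.

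For $D\subseteq V$ define
\[
Z(D)=(A\cup S)\setminus N\bigl[(D\setminus\{x\})\cup N_S(x)\bigr].
\]

\begin{proposition}\label{prop:replace}
Let $Q_y\subseteq D\subseteq V$ and $W\subseteq O(x)$. Let $L$ be the set of nodes of $Z(D)$ that lie in $N[W]$ but not in $N[O(x)\setminus W]$. Then
\[
\beta\,(|W|-|D|)\le|L|.
\]
In particular, $|O(x)|\le|D|+|Z(D)|/\beta$.
\end{proposition}

\begin{proof}
Let $x$ delete her links to $W\setminus D$ and buy links to $D\setminus N[x]$. The number of her links changes by at most $|D|-|W|$. No node of $Q_y$ is adjacent to $x$, so a path of length at most $2$ from $Q_y$ to a node $z\ne x$ avoids $x$. Hence $\dist'(x,z)\le3$ for all $z$.

It follows that the term of $z$ in the sum in \eqref{eq:cost} can increase only if $\dist(x,z)\le2$ and $\dist'(x,z)=3$, and then it increases by one. Such a node $z$ was reached through a deleted link, so $z\in N[W]\subseteq A\cup S$. Also, $z\notin N[w]$ for every $w$ that is adjacent to $x$ after the deviation. These nodes $w$ include $D\setminus\{x\}$, $N_S(x)$ and $O(x)\setminus W$, so $z\in L$. Therefore $0\le\Delta\le\beta(|D|-|W|)+|L|$. The last claim is the case $W=O(x)$.
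\end{proof}

We shall repeatedly use the following fact. If $q\in A'$ and $z\in A\setminus\Far(q)$, then $z$ has a neighbour in $N_S(q)$, because a path of length $2$ from $A'$ to $A$ passes through $S$.

\begin{proof}[Proof of Theorem~\ref{thm:core}(b)]
Take $D=Q_y\cup(M(x)\setminus M(y))$. Then $N_S(y)\subseteq D\cup N_S(x)$, so $Z(D)\cap A\subseteq\Far(y)$. Moreover $Z(D)\cap S\subseteq M(x)\cap M(y)$. Proposition~\ref{prop:replace}, inequality \eqref{eq:far} for $y$, and $\beta\ge2$ give
\[
|O(x)|\le\alpha+|M(x)\setminus M(y)|+\bigl(|M(y)|-|O(y)|\bigr)+\tfrac12|M(x)\cap M(y)|.
\]
Doubling and rearranging, we obtain
\[
\ex(x)+\ex(y)\le2\alpha+|M(x)\setminus M(y)|+|M(y)|\le2\alpha+k .
\]
By \eqref{eq:excess}, $d\le\frac32k+\alpha$.
\end{proof}

\subsection{Non-integer prices}\label{sub:frac}

We keep the setting of the previous subsection. The argument depends on whether some node outside $S$ has few neighbours in $S$.

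\begin{proposition}\label{prop:few}
Suppose that $\alpha>2$, that $\theta>0$, and that some $q\notin S$ has $|N_S(q)|\le\sqrt k$. Then
\[
\min(\ex(x),\ex(y))\le\tfrac{2\beta}{\theta}\bigl(\sqrt k+\alpha\bigr).
\]
\end{proposition}

\begin{proof}
By symmetry we may assume that $q\in A'$. Put $D=Q_y\cup N_S(q)$ and $Z=Z(D)$. Then $|D|\le\alpha+\sqrt k$ and $Z\cap A\subseteq\Far(q)$. By Lemma~\ref{lem:far}, every set $N[w]$ contains at most $f$ nodes of $Z\cap A$. Note that $f\ge1$.

Give weight $1$ to each node of $Z\cap S$ and weight $1/f$ to each node of $Z\cap A$. We claim that the total weight is at most $|M(x)|$. Let $S_1=S\cap N[Q_y]$. By the definition of $Z$, we have $Z\cap S\subseteq M(x)\setminus S_1$. Each $z\in Z\cap A$ is within distance $2$ of $Q_y$, so it has a neighbour in $S_1$. That neighbour lies in $M(x)$, since $z\in Z$. Thus $|Z\cap A|\le f|M(x)\cap S_1|$, and the claim follows.

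For $Y\subseteq O(x)$ and $w\in Y$, call a node of $Z$ \emph{private to $w$ in $Y$} if it lies in $N[w]\setminus N[Y\setminus\{w\}]$. Start with $Y=O(x)$. As long as some $w\in Y$ has at most $f$ private nodes in $Y$, remove $w$ from $Y$. Let $Y^*$ be the final set and let $W=O(x)\setminus Y^*$.

Consider the set $L$ of Proposition~\ref{prop:replace} for $D$ and $W$. If $z\in L$ and $w$ is the last removed node with $z\in N[w]$, then $z$ was private to $w$ at the time of its removal. Hence $|L|\le f|W|$. The proposition gives $\beta(|W|-|D|)\le f|W|$, that is,
\[
|W|\le\beta|D|/\theta .
\]

Each $w\in Y^*$ has at least $f+1$ private nodes in $Y^*$, and at most $f$ of them lie in $A$. So either at least two of them lie in $S$, or one lies in $S$ and $f$ lie in $A$. In both cases they have weight at least $2$. Different nodes of $Y^*$ have disjoint sets of private nodes, so $2|Y^*|\le|M(x)|$. We conclude that $\ex(x)\le2|W|\le2\beta|D|/\theta$.
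\end{proof}

\begin{proposition}\label{prop:many}
Suppose either that $1<\alpha<2$, or that $\alpha\ge3$ and every $q\notin S$ has $|N_S(q)|>\sqrt k$. Then
\[
\min(\ex(x),\ex(y))\le4\alpha+6\sqrt k .
\]
\end{proposition}

\begin{proof}
First observe that $|\Far(q)\setminus S|\le f\sqrt k$ for every node $q$. If $\alpha<2$, then $f=0$ and $\Far(q)$ is empty by Lemma~\ref{lem:far}. In the other case, the same lemma allows at most $fk$ edges between $S$ and $\Far(q)\setminus S$, and each node of the latter set is incident with more than $\sqrt k$ of them.

Start with $D_0=Q_x\cup Q_y$. As long as some node has more than $\sqrt k$ neighbours in $S\setminus N[D_0]$, add it to $D_0$. At the end $|D_0|\le2\alpha+\sqrt k$, and every node has at most $\sqrt k$ neighbours in $R=S\setminus N[D_0]$. Put
\[
U=(M(x)\cap M(y))\setminus R .
\]
The sets $D_0$, $R$ and $U$ do not change when $(x,A)$ and $(y,A')$ are exchanged.

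We claim that, after making this exchange if necessary, there is a set $D_1\subseteq S$ such that $|D_1|\le|U|/2+\sqrt k$ and all but at most $f\sqrt k$ nodes of $A$ have a neighbour in $D_1\cup N_S(x)$. To see this, let $P$ be the set of nodes $q\in A'$ with $N_S(q)\subseteq M(y)$.

(A) Suppose that some $q\in P$ has at most $|U|/2$ neighbours in $U$. Take $D_1=N_S(q)\cap M(x)$. This set is contained in $U\cup R$, so it has the required size. Every node of $A\setminus\Far(q)$ has a neighbour in $N_S(q)\subseteq D_1\cup N_S(x)$.

(B) Otherwise, take any $D_1\subseteq U$ of size $\lceil|U|/2\rceil$. Each node of $P$ has more than $|U|/2$ neighbours in $U$, and hence one in $D_1$. Each node of $A'\setminus P$ has a neighbour in $N_S(y)$. So the claim holds after the exchange.

Now let $D=D_0\cup D_1$. Then $|Z(D)\cap A|\le f\sqrt k$. A node of $Z(D)\cap S$ lies neither in $N[x]$ nor in $N[D_0\setminus\{x\}]$, so $Z(D)\cap S\subseteq R\cap M(x)$. If $\alpha\ge3$, Proposition~\ref{prop:replace} yields
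\begin{equation}\label{eq:last}
|O(x)|\le|D|+\sqrt k+\tfrac12|R\cap M(x)| .
\end{equation}
If $\alpha<2$, then $G$ has diameter at most $2$. Any two nodes of $R\cap M(x)$ therefore lie in a common set $N[w]$, and $w\ne x$ because they are not adjacent to $x$. Adding at most $\lceil|R\cap M(x)|/2\rceil$ nodes to $D$ thus makes $Z(D)$ empty, and Proposition~\ref{prop:replace} applied to the enlarged set gives \eqref{eq:last} again.

Finally, $U$ and $R\cap M(x)$ are disjoint subsets of $M(x)$. So \eqref{eq:last} implies $|O(x)|\le2\alpha+3\sqrt k+|M(x)|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}(c)]
Here $1<\alpha<2$ or $\alpha>3$, so one of the last two propositions applies. Since $\alpha/\theta>2$, both of their bounds are at most $\frac{3\alpha}{\theta}(\sqrt k+\alpha)$. Now \eqref{eq:excess} gives (c) of \eqref{eq:goal}.
\end{proof}

The leading term in (c) is optimal. A graph of minimum degree $d$ is its own $d$-core, and $\kappa(u,v)\le d$ if $u$ has degree $d$. For every fixed $\alpha>1$, the affine-plane equilibria of \cite{Alb} have arbitrarily large minimum degree.

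\section{Equilibria with small separators}\label{sec:ex}

We verify both constructions in the same way. A player $u$ never benefits from buying a link to $I(u)$. By \eqref{eq:cost}, she therefore minimises the \emph{reduced cost}
\[
\beta|s_u|+\sum_z\max(0,\dist(u,z)-2)
\]
over the strategies disjoint from $I(u)$. Moreover, if $p\ne u$ and $N[p]\cap I(u)=\emptyset$, then $p$ contributes at least $1$ to the sum unless the strategy of $u$ contains a node of $N[p]$.

The first construction adds some nodes to the clique of stars of \cite{Alb}.

\begin{proposition}\label{prop:hubs}
Let $k\ge1$ and $\alpha\ge2$ be integers. Take a clique of $k$ hubs, with arbitrary owners for its edges. Let each hub buy links to $\alpha-1$ leaves of its own, and let each of two or more extra nodes buy links to all the hubs. This profile is a \NE.
\end{proposition}

\begin{proof}
Fix a player $u$. Let $j$ be the number of hubs outside $I(u)\cup\{u\}$, and consider their $\beta j$ leaves. A link brings at most $\beta$ of them within distance $2$, and it adds $\beta$ to the reduced cost. So every strategy has reduced cost at least $\beta j$. A hub must also buy the links to her own $\beta$ leaves, which serve none of those $\beta j$ leaves, so for a hub the bound is $\beta j+\beta^2$.

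The given strategies attain these bounds. An extra node has $j=k$, owns $k$ links and has no far nodes. A leaf has $j=k-1$, owns no links, and its far nodes are $\beta(k-1)$ leaves at distance $3$. A hub owns $j+\beta$ links and has no far nodes.
\end{proof}

Let $S$ be the set of hubs. Each extra node is a component of $G-S$ with $k$ edges to $S$, and at least one of them is secondary. So the first bound of Theorem~\ref{thm:sparse} is attained. For $k\ge2$ these $k$ links are not bridges, so Theorem~\ref{thm:links} and Corollary~\ref{cor:links} cannot be improved by more than one.

To approach Theorem~\ref{thm:core}(a), a player must own about $k$ links and also receive about $k$ links that do almost nothing for her. We arrange this with a Kautz digraph from which the cycles of length two have been removed.

\begin{theorem}\label{thm:kautz}
Let $\alpha=2$, $m\ge3$ and $t\ge2$. There is a \NE graph with a set $S$ of $m+1$ nodes such that $t$ components of $G-S$ are contained in the $(2m-2)$-core. If $m\ge9$, each of these components is $(m+2)$-connected.
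\end{theorem}

\begin{proof}
The nodes are $o,p_0,p_1,\dots,p_m$, together with $t$ disjoint copies of the set of pairs $(i,j)$ with $1\le i,j\le m$ and $i\ne j$. The strategies are as follows.
\begin{itemize}
\item The pair $(i,j)$ buys links to $o$, to $p_j$, and to the $m-2$ pairs $(j,a)$ of its own copy with $a\notin\{i,j\}$.
\item The node $o$ buys a link to $p_0$.
\item The nodes $p_0,\dots,p_m$ buy nothing.
\end{itemize}
No link is bought twice. We have $N[p_0]=\{p_0,o\}$, and for $j\ge1$ the set $N[p_j]$ consists of $p_j$ and the pairs with second entry $j$. These $m+1$ sets are disjoint. Since $\beta=1$, every strategy of a player $u$ has reduced cost at least
\[
\mu(u)=\bigl|\{a \mid 0\le a\le m,\ p_a\ne u,\ N[p_a]\cap I(u)=\emptyset\}\bigr| .
\]

The set $I((i,j))$ consists of the $m-2\ge1$ pairs $(a,i)$ of the same copy with $a\notin\{i,j\}$, and all of them lie in $N[p_i]$. So $\mu((i,j))=m$. This player owns $m$ links. She has a neighbour in every set $N[p_a]$ and reaches all other pairs through $o$, so she has no far nodes. Her reduced cost is therefore $m$.

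The player $o$ has $\mu(o)=1$, owns one link and has no far nodes. Each $p_a$ has $\mu(p_a)=m$ and owns no links. By the above, $p_a$ is within distance $2$ of $o$ and of all pairs, and so it is at distance exactly $3$ from the other $m$ nodes $p_b$. Every player attains her lower bound, so the profile is a \NE.

Let $S=\{o,p_1,\dots,p_m\}$. Each pair has degree $2(m-2)+2=2m-2$. Each node of $S$ is adjacent to at least $t(m-1)\ge2m-2$ pairs. Hence $V\setminus\{p_0\}$ is the $(2m-2)$-core. There are no edges between different copies, which proves the first claim.

Now let $m\ge9$ and remove at most $m+1$ nodes from one copy. For each index $j$, the $m-1$ pairs ending in $j$ and the $m-1$ pairs starting with $j$ are the two sides of a subgraph $G_j$, which is a complete bipartite graph minus a perfect matching. Call $j$ \emph{good} if at least three nodes survive on each side. The surviving part of $G_j$ is then connected.

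Two sides with different indices share at most one node. So two indices that are not good would require at least $2(m-3)-1>m+1$ removed nodes. Thus all indices but at most one are good, and every surviving pair lies in $G_j$ for some good $j$. The graphs $G_i$ and $G_j$ share a surviving node unless both $(i,j)$ and $(j,i)$ were removed. This happens for at most $(m+1)/2<m-2$ sets $\{i,j\}$. Deleting fewer than $m-2$ edges cannot disconnect the complete graph on the good indices, so the surviving part of the copy is connected.
\end{proof}

For even $d\ge4$, take $m=d/2+1$. Two nodes of the $d$-core in different copies have $\kappa(u,v)\le d/2+2$, whereas Theorem~\ref{thm:core}(a) guarantees $d/2+1$. For $K\ge11$, take $m=K-2$. The copies are $K$-connected and are separated by $K-1$ nodes, so they lie in $t$ different maximal $K$-connected subgraphs.

\section{Conclusions}

The uniqueness of the biconnected component is the case $k=1$ of a property of all separators: for $\alpha>1$, at most one component behind a set of $k$ nodes can have more than $k$ edges per node, counting its edges to the separator. As a result, the core decomposition of an equilibrium certifies the existence of disjoint paths, although the players attach no value to them. The guaranteed ratio between paths and core number is $1/2$. For fixed prices and large $d$, this ratio is optimal at $\alpha=2$, rises to at least $2/3$ for $\alpha\ge3$, and equals $1$ for non-integer $\alpha>1$ outside $(2,3)$.

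We have not determined the optimal ratio for integer prices $\alpha\ge3$, for $2<\alpha<3$, or for general prices that grow with $d$. We also do not know whether, for $\alpha>1$ and $3\le K\le10$, a \NE graph can have two maximal $K$-connected subgraphs.

\end{document}
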